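# Completeness of Bidirectional Typing for CIC, without Confluence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand proved that bidirectional typing is complete for PCUIC, the cumulative calculus of inductive constructions behind Coq: a term of type $T$ infers a type below $T$. His proof rests on confluence and on its interaction with universes. We give a short, self-contained proof that uses neither confluence nor any lemma about typing. One simulation lemma for weak-head reduction takes their place. Cumulativity is the usual declarative, untyped relation, without $\eta$. The theorem comes out stronger in two respects: constrained inference needs only weak-head reduction, and the undirected system needs no well-formedness premises.

## 1 Introduction

A type checker that meets an application $t\,u$ must find a product in the type it has computed for $t$, and it does so by reducing that type. The undirected specification $\Gamma\vdash t:T$ is more generous, since it may reach a product through any chain of reductions, expansions and universe inclusions. Completeness says that this freedom makes no further terms typable. Writing $\triangleright$ for inference and $\preceq$ for cumulativity, it reads

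$$\Gamma\vdash t:T\quad\Longrightarrow\quad \Gamma\vdash t\triangleright T'\ \text{ for some }T'\preceq T.$$

This is the main theorem of Lennon-Bertrand [1]. It is proved there on paper for CC$_\omega$ and in Coq for PCUIC, and it underlies the verified type checker of MetaCoq [2]. The proof is an induction on typing that goes back to Pollack [4]. Its difficulty lies in an inversion principle: a type below a product reduces to a product with related components, and likewise for sorts and inductive types.

For PCUIC, the known route to this principle is long [3, §3.2.3]. One defines parallel reduction and complete developments, for terms and contexts together. One then proves a triangle lemma, derives confluence, and shows that reduction commutes with the comparison of universes.

We prove the principle directly. It does not ask for a common reduct, only for two terms with the same head and related components. We therefore cut a cumulativity derivation into steps of a *parallel comparison*, which may reduce, expand and change universes all at once. A single induction shows that weak-head evaluation can be carried across such a step. Two arbitrary reductions never have to be reconciled. The rest of the proof uses no validity, subject reduction, weakening or substitution for typing, and no normalisation.

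Our subject is completeness. The converse theorem of [1], correctness, is not used in the proof and is not reproved.

**Outline.** Section 2 gives the whole argument for CC$_\omega$, with or without cumulativity. Section 3 adds the cases needed for PCUIC. Section 4 derives principal types, and Section 5 discusses earlier work and the origins of the technique.

## 2 A first round with CC$_\omega$

### 2.1 Computation and cumulativity

Fix a partially ordered set of sorts $s$, with a successor $s^+$ and an operation $s\vee s'$ that is monotone in both arguments. For CC$_\omega$ these are the natural numbers with maximum. They are ordered as usual in the cumulative system, and by equality in the non-cumulative one. Terms, up to renaming of bound variables, are

$$t ::= x\mid \square_s\mid \Pi x:t.\,t\mid \lambda x:t.\,t\mid t\,t .$$

Bold letters denote lists.

*Contraction* is the step $(\lambda x:A.t)\,u\mapsto t[u/x]$, taken at the root. *Weak-head reduction* $\rightsquigarrow$ is its closure under the *frames* $F::=[\,]\,a$. The *values* are the sorts, products and abstractions. We write $t\Downarrow v$ when $t\rightsquigarrow^* v$ and $v$ is a value.

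Values do not step. If $t$ is not a value, then $F[t]$ is not a value, and it can step only by a step of $t$. This gives:

> **(D)** The relation $\rightsquigarrow$ is deterministic. If $F[t]$ reaches a value $v$ in $n$ steps, then $t$ reaches a value $v_1$ in some $m\le n$ steps, and $F[v_1]$ reaches $v$ in $n-m$ steps.

Terms are compared in a *direction* $\pi\in\{=,\le,\ge\}$, whose converse we write $\pi^{\mathrm{op}}$. For a family of relations $R_\pi$, the *congruence rules* come in two groups. The *value rules* relate two values:

$$\frac{s\ \pi\ s'}{\square_s\;R_\pi\;\square_{s'}}\qquad
\frac{A\;R_=\;A'\quad B\;R_\pi\;B'}{\Pi x:A.B\;R_\pi\;\Pi x:A'.B'}\qquad
\frac{A\;R_=\;A'\quad t\;R_\pi\;t'}{\lambda x:A.t\;R_\pi\;\lambda x:A'.t'}$$

The other rules are

$$\frac{}{x\;R_\pi\;x}\qquad\frac{f\;R_\pi\;f'\quad a\;R_=\;a'}{f\,a\;R_\pi\;f'\,a'}.$$

Let $\preceq_\pi$ be the least family of transitive relations that contain $\mapsto$ and its converse and are closed under the congruence rules. *Conversion* $\equiv$ is $\preceq_=$, and *cumulativity* $\preceq$ is $\preceq_\le$.

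Some presentations use direction $=$ for the body of an abstraction or the head of an application. The proofs below apply to those choices too, by the inclusions in Lemma 1(b).

### 2.2 The two type systems

The bidirectional system of [1] has three judgements: inference $\triangleright$, checking $\triangleleft$, and inference $\triangleright_h$ constrained to a head $h$. Its structural rules are

$$\frac{}{\Gamma\vdash\square_s\triangleright\square_{s^+}}\,\text{Sort}\qquad
\frac{(x:T)\in\Gamma}{\Gamma\vdash x\triangleright T}\,\text{Var}\qquad
\frac{\Gamma\vdash A\triangleright_\square\square_s\quad\Gamma,x:A\vdash B\triangleright_\square\square_{s'}}{\Gamma\vdash\Pi x:A.B\triangleright\square_{s\vee s'}}\,\text{Prod}$$

$$\frac{\Gamma\vdash A\triangleright_\square\square_s\quad\Gamma,x:A\vdash t\triangleright B}{\Gamma\vdash\lambda x:A.t\triangleright\Pi x:A.B}\,\text{Abs}\qquad
\frac{\Gamma\vdash t\triangleright_\Pi\Pi x:A.B\quad\Gamma\vdash u\triangleleft A}{\Gamma\vdash t\,u\triangleright B[u/x]}\,\text{App}$$

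and its computation rules are

$$\frac{\Gamma\vdash t\triangleright T'\quad T'\preceq T}{\Gamma\vdash t\triangleleft T}\,\text{Check}\qquad
\frac{\Gamma\vdash t\triangleright T\quad T\Downarrow V\quad V\text{ has head }h}{\Gamma\vdash t\triangleright_h V}\,\text{Head}.$$

In [1], Head may use any reduction. Each of our bidirectional derivations is therefore also one of that system.

The undirected system has the same structural rules, with every judgement replaced by "$:$", together with

$$\frac{\Gamma\vdash t:T'\quad T'\preceq T}{\Gamma\vdash t:T}\,\text{Cumul}.$$

The usual undirected rules have further premises, saying that contexts and types are well-formed. Deleting those premises turns a usual derivation into one of ours. (If the abstraction rule has the premise $\Gamma\vdash\Pi x:A.B:\square_s$, keep its subderivation that types $A$.) Completeness for our pair of systems thus implies completeness for the usual pair.

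### 2.3 Properties

#### 2.3.1 Parallel comparison

*Parallel comparison* $\approx_\pi$ is the least family closed under the congruence rules and the two rules

$$\frac{t\mapsto t'\quad t'\approx_\pi u}{t\approx_\pi u}\,\text{Left}\qquad
\frac{u\mapsto u'\quad t\approx_\pi u'}{t\approx_\pi u}\,\text{Right}.$$

It has no transitivity rule. We write $v\cong_\pi w$ when $v\approx_\pi w$ has a derivation that ends with a value rule. Thus $v$ and $w$ are values of the same shape with related components.

**Lemma 1 (Elementary properties).**

- **(a)** $t\approx_\pi t$ for every term, and $v\cong_\pi v$ for every value.
- **(b)** The converse of $\approx_\pi$ is $\approx_{\pi^{\mathrm{op}}}$, and $\approx_=$ is included in $\approx_\pi$. The same holds for $\cong$.
- **(c)** If $t\approx_\pi u$ and $\mathbf a\approx_=\mathbf b$, then $t[\mathbf a/\mathbf x]\approx_\pi u[\mathbf b/\mathbf x]$.

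*Proof.* Part (a) is by induction on the term, and the others are by induction on the derivation. For (b), reversing a rule gives a rule, with Left and Right exchanged, and equality of sorts implies comparison in any direction. For (c), the case of a substituted variable is the hypothesis together with (b). Every other rule can be applied again after substitution, because an instance of a contraction is a contraction. ∎

**Lemma 2 (Chains).** The relation $\preceq_\pi$ is the transitive closure of $\approx_\pi$. Consequently it has the properties of $\approx_\pi$ listed in Lemma 1.

*Proof.* Every rule of $\approx$ is valid for $\preceq$, which gives one inclusion.

For the other, $\approx_\pi$ contains $\mapsto$ and its converse, by Left, Right and reflexivity. Its transitive closure is also closed under each congruence rule. Indeed, use reflexivity to pad the chains for the premises to a common length, and apply the rule link by link. Any change of universes made by the rule itself is done at the first link.

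Lemma 1 transfers link by link in the same way. ∎

#### 2.3.2 Simulation

The next lemma replaces confluence.

**Lemma 3 (Simulation).** If $t\approx_\pi u$ and $t\Downarrow v$, then $u\Downarrow w$ for some $w$ with $v\cong_\pi w$.

*Proof.* We use induction on the number $n$ of steps from $t$ to $v$, and then on the derivation of $t\approx_\pi u$. Consider the last rule.

- *A value rule.* Then $v=t$, and we take $w=u$.
- *The variable rule.* Then $u=t$, and we take $w=v$.
- *Left.* By determinism, $t'$ reaches $v$ in $n-1$ steps. Apply the induction hypothesis to $t'\approx_\pi u$.
- *Right.* The induction hypothesis for the premise gives $u'\Downarrow w$, hence $u\Downarrow w$.

In any other case it is enough to find

$$t\rightsquigarrow^{+}t_1,\qquad u\rightsquigarrow^{*}u_1,\qquad t_1\approx_\pi u_1. \tag{$*$}$$

For then $t_1$ reaches $v$ in fewer than $n$ steps, so the induction hypothesis applies, however large the new derivation is.

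The remaining case is $f\,a\approx_\pi f'\,a'$. By (D), $f$ reaches a value in at most $n$ steps. This value is an abstraction $\lambda x:A.b$, since otherwise $t$ would be stuck. The induction hypothesis for the premise $f\approx_\pi f'$ gives $f'\Downarrow\lambda x:A'.b'$ with $b\approx_\pi b'$. By Lemma 1(c), $(*)$ holds with $t_1=b[a/x]$ and $u_1=b'[a'/x]$. ∎

**Corollary 4 (Inversion).**

- If $T\preceq\square_s$, then $T\Downarrow\square_{s'}$ with $s'\le s$.
- If $T\preceq\Pi x:A.B$, then $T\Downarrow\Pi x:A'.B'$ with $A'\equiv A$ and $B'\preceq B$.

*Proof.* Let $V$ be the value on the right. By Lemma 2 there is a chain $T=T_0\approx_\le\dots\approx_\le T_m=V$. Start from $V_m=V$ and apply Lemma 3 leftwards, in direction $\ge$. This gives $T_k\Downarrow V_k$ with $V_k\cong_\le V_{k+1}$. All the $V_k$ have the same shape, and the comparisons between their components compose by transitivity. ∎

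#### 2.3.3 Completeness

**Theorem 5 (Completeness for CC$_\omega$).** If $\Gamma\vdash t:T$, then $\Gamma\vdash t\triangleright T'$ for some $T'\preceq T$. In the non-cumulative system, $\preceq$ is $\equiv$.

*Proof.* By induction on the derivation. For each premise $\Delta\vdash u:U$, the induction hypothesis says exactly that $\Delta\vdash u\triangleleft U$. When $U$ is a sort or a product, Corollary 4 turns this into a constrained inference.

- *Sort, Var.* The same type is inferred.
- *Cumul.* Use transitivity.
- *Prod.* The two components infer sorts below $s$ and $s'$, and $\vee$ is monotone.
- *Abs.* The domain infers a sort, and the body infers some $B'\preceq B$. The abstraction then infers $\Pi x:A.B'\preceq\Pi x:A.B$.
- *App.* We get $\Gamma\vdash t\triangleright_\Pi\Pi x:A'.B'$ with $A'\equiv A$ and $B'\preceq B$. Since $u$ checks against $A$, it checks against $A'$. So $t\,u$ infers $B'[u/x]$, and $B'[u/x]\preceq B[u/x]$ by Lemma 2. ∎

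## 3 Scaling up to PCUIC

PCUIC adds definitions, universe polymorphism, cumulative inductive and coinductive families [10], pattern-matching, projections, and mutual fixpoints and cofixpoints. The argument of Section 2 stays as it is, with more cases.

### 3.1 Terms and computation

Fix a global environment and a set of universe constraints. The sorts are Prop and the algebraic universes. They are ordered by the constraints, and identified when the constraints make them equal. The sort $s\vee s'$ is Prop when $s'$ is Prop, and the maximum otherwise. This operation is monotone.

Contexts may now contain definitions $x:=b:A$. The new terms are the following.

- Local definitions $\mathsf{let}\ x:=b:A\ \mathsf{in}\ t$.
- Global references $g^i$, where $g$ is a constant $d$, a (co)inductive type $I$ or a constructor $c$. Here $i$ is a list of levels satisfying the constraints declared for $g$. A superscript $i$ also denotes instantiation of a term from the environment.
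- Matches $\mathsf{match}_{I,i,\mathbf p}(e;P;\mathbf t)$, with parameters $\mathbf p$, scrutinee $e$, predicate $P$ and branches $t_k$. The predicate binds indices $\mathbf y$ and a variable $z$. The branch $t_k$ binds constructor arguments $\mathbf y_k$.
- Projections $e.q$.
- Fixpoints $\varphi=\mathsf{fix}_k(\mathbf f:\mathbf T:=\mathbf t)$, each with a recursive argument at a position $r(\varphi)\ge1$, and cofixpoints $\psi=\mathsf{cofix}_k(\mathbf f:\mathbf T:=\mathbf t)$.

The unfolding $\operatorname{unf}$ of the $k$-th (co)fixpoint of a block is $t_k$, with the (co)fixpoints of the block substituted for $\mathbf f$. Let $E$ range over $\mathsf{match}_{I,i,\mathbf p}([\,];P;\mathbf t)$ and $[\,].q$. In a context $\Gamma$, the new contractions are

$$\begin{aligned}
x&\mapsto b&&\text{if }(x:=b:A)\in\Gamma\\
d^i&\mapsto b^i&&\text{if }d\text{ has body }b\\
\mathsf{let}\ x:=b:A\ \mathsf{in}\ t&\mapsto t[b/x]\\
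\mathsf{match}_{I,i,\mathbf p}(c_k^j\,\mathbf a\,\mathbf b;P;\mathbf t)&\mapsto t_k[\mathbf b/\mathbf y_k]&&\text{where }\mathbf a\text{ are the parameters}\\
(c^j\,\mathbf a\,\mathbf b).q&\mapsto b_q&&\text{where }\mathbf a\text{ are the parameters}\\
\varphi\,\mathbf a\,(c^j\,\mathbf b)&\mapsto\operatorname{unf}(\varphi)\,\mathbf a\,(c^j\,\mathbf b)&&\text{if }\mathbf a\text{ has length }r(\varphi)-1\\
E[\psi\,\mathbf a]&\mapsto E[\operatorname{unf}(\psi)\,\mathbf a].
\end{aligned}$$

The new frames are the $E$, and $\varphi\,\mathbf a\,[\,]$ with $\mathbf a$ of length $r(\varphi)-1$. The new values are the *spines*: $I^i\,\mathbf a$, $c^i\,\mathbf a$, $\psi\,\mathbf a$, and $\varphi\,\mathbf a$ with fewer than $r(\varphi)$ arguments.

Property (D) still holds. No term is a redex for two rules, no value is a redex, and $F[t]$ is a value or a redex only when $t$ is a value. In particular, values do not step. The only term that splits into a frame and a subterm in two ways is $(\varphi\,\mathbf a)\,a$, and its function part is a value.

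### 3.2 Cumulativity

Let $g$ be a (co)inductive type or a constructor, applied to $n$ arguments. Its instances are compared by a relation $i\ \pi_{g,n}\ j$. This is equality, unless the declaration is cumulative and $n$ is at least the arity of $g$. In that case, invariant levels must be equal, covariant levels must be related by $\pi$, and irrelevant levels are unconstrained. All the levels of a constructor count as irrelevant.

These relations are preorders, and reversing $\pi$ reverses them. They grow when $n$ increases and when $=$ is replaced by $\pi$. We use nothing else about them.

There is one new value rule, for two spines with $n\geq0$ arguments each:

$$\frac{h\text{ and }h'\text{ agree}\qquad\mathbf a\;R_=\;\mathbf b}{h\,\mathbf a\;R_\pi\;h'\,\mathbf b}\,\text{Spine}.$$

Heads $g^i$ and $g^j$ agree when $i\ \pi_{g,n}\ j$. Two fixpoints, or two cofixpoints, agree when they differ only in their types and bodies, and these are related by $R_=$.

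The other new congruence rules relate $d^i$ to itself, and relate two lets, two matches with the same $I$ and $i$, or two projections on the same field. Their premises compare corresponding immediate subterms, in direction $\pi$ for the body of a let and in direction $=$ elsewhere.

All these relations depend on $\Gamma$, but only through its definitions. In the congruence rules, bound variables are fresh and carry no definition. Cumulativity may also use a definition under its binder, so $\preceq$ has one further rule:

$$\frac{t\preceq_\pi u\ \text{ in }\ \Gamma,x:=b:A}{(\mathsf{let}\ x:=b:A\ \mathsf{in}\ t)\preceq_\pi(\mathsf{let}\ x:=b:A\ \mathsf{in}\ u)\ \text{ in }\ \Gamma}\,\text{Def}.$$

We do not add Def to $\approx$, which is still generated by congruence, Left and Right. A derivation of $\approx$ therefore takes place in a single context.

**Proposition 6.** Lemmas 1–3 and Corollary 4 hold for PCUIC, where the variables substituted in Lemma 1(c) are fresh for $\Gamma$. Moreover, if $T\preceq I^i\,\mathbf a$ and $\mathbf a$ has length $n$, then $T\Downarrow I^j\,\mathbf a'$ with $j\le_{I,n}i$ and $\mathbf a'\equiv\mathbf a$.

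*Proof.* **Elementary properties.** The inductions of Lemma 1 are unchanged. They use the stated properties of $\pi_{g,n}$, and the stability of spines and contractions under substitution. The induction for (c) also shows that

$$t\approx_\pi u\ \text{ in }\ \Gamma,x:=b:A\quad\Longrightarrow\quad t[b/x]\approx_\pi u[b/x]\ \text{ in }\ \Gamma. \tag{$\dagger$}$$

The only difference is that the contraction $x\mapsto b$ becomes an equality, so the corresponding use of Left or Right is dropped.

**Chains.** By $(\dagger)$, followed by Left and Right, rule Def is admissible for $\approx$, and hence for its transitive closure. The rest of Lemma 2 is unchanged.

**Simulation.** Value rules, variables, Left and Right are treated as before, and constants are treated like variables. For two lets, the contracta satisfy $(*)$ by Lemma 1(c).

For the other cases, note that (co)fixpoints that agree have unfoldings related by $\approx_=$. Indeed, corresponding members of the two blocks are related by Spine with $n=0$, so Lemma 1(c) applies to the bodies.

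*Case $f\,a\approx_\pi f'\,a'$.* By (D) and the induction hypothesis, $f\Downarrow v_1$ and $f'\Downarrow w_1$ with $v_1\cong_\pi w_1$. Since $v_1\,a$ reaches a value, there are three possibilities.

1. The value $v_1$ is an abstraction. We conclude as in Lemma 3.
2. The term $v_1\,a$ is a spine. Then it is $v$, and $v\cong_\pi w_1\,a'$ by Spine, because the comparison of instances grows with the number of arguments.
3. We have $v_1=\varphi\,\mathbf a$ and $w_1=\varphi'\,\mathbf a'$, and $a$ is the recursive argument. By (D) and the induction hypothesis for the second premise, $a\Downarrow v_2$ and $a'\Downarrow w_2$ with $v_2\cong_=w_2$. As $v_1\,v_2$ is not stuck, $v_2$ is headed by a constructor, and hence so is $w_2$. Both sides unfold. By congruence, $\operatorname{unf}(\varphi)\,\mathbf a\,v_2\approx_=\operatorname{unf}(\varphi')\,\mathbf a'\,w_2$, which gives $(*)$.

*Case $E[e]\approx_\pi E'[e']$, a match or a projection.* In the same way, $e\Downarrow v_1$ and $e'\Downarrow w_1$ with $v_1\cong_=w_1$. The term $E[v_1]$ must be a redex, which leaves two possibilities.

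1. Both values are headed by the same constructor and have related arguments. For a projection, the contracta are two corresponding arguments. For a match, they are related branches instantiated with related arguments, and Lemma 1(c) applies.
2. Both values are headed by cofixpoints. Their unfoldings are related, so the contracta are related by congruence.

Either way, $(*)$ holds.

**Inversion.** The proof of Corollary 4 is unchanged. It also applies to $V=I^i\,\mathbf a$, because $\le_{I,n}$ is transitive. ∎

### 3.3 Typing

Rule Var now covers defined variables too, and Head allows $h=I$. A global reference $g^i$ infers the declared type of $g$, instantiated at $i$. The rules for lets and fixpoints are

$$\frac{\Gamma\vdash A\triangleright_\square\square_s\quad\Gamma\vdash b\triangleleft A\quad\Gamma,x:=b:A\vdash t\triangleright T}{\Gamma\vdash\mathsf{let}\ x:=b:A\ \mathsf{in}\ t\ \triangleright\ \mathsf{let}\ x:=b:A\ \mathsf{in}\ T}\,\text{Let}$$

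$$\frac{\Gamma\vdash T_l\triangleright_\square\square_{s_l}\quad\Gamma,\mathbf f:\mathbf T\vdash t_l\triangleleft T_l\quad(\text{all }l)}{\Gamma\vdash\mathsf{fix}_k(\mathbf f:\mathbf T:=\mathbf t)\triangleright T_k}\,\text{Fix}$$

and the rule for cofixpoints has the same form as Fix. We leave implicit the side conditions that depend only on the context and the subject, such as guardedness. They are common to both systems.

Suppose that $I$ has parameters $\mathbf x:\mathbf X$, indices $\mathbf y:\mathbf Y$ and constructors $c_k:\Pi(\mathbf x:\mathbf X)(\mathbf y_k:\mathbf Y_k).\,I\,\mathbf x\,\mathbf u_k$. Write $\widehat Z$ for $Z^i[\mathbf p/\mathbf x]$. Rule Match concludes

$$\Gamma\vdash\mathsf{match}_{I,i,\mathbf p}(e;P;\mathbf t)\triangleright P[\mathbf b/\mathbf y,e/z]$$

from the following premises:

1. $\Gamma\vdash e\triangleright_I I^j\,\mathbf a\,\mathbf b$ and $I^j\,\mathbf a\,\mathbf b\preceq I^i\,\mathbf p\,\mathbf b$;
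2. $\Gamma\vdash p_l\triangleleft\widehat{X_l}$ for each $l$;
3. $\Gamma,\mathbf y:\widehat{\mathbf Y},z:I^i\,\mathbf p\,\mathbf y\vdash P\triangleright_\square\square_s$, where $I$ may be eliminated into $s$;
4. $\Gamma,\mathbf y_k:\widehat{\mathbf Y_k}\vdash t_k\triangleleft P[\widehat{\mathbf u_k}/\mathbf y,\ c_k^i\,\mathbf p\,\mathbf y_k/z]$ for each $k$.

Finally, let $q$ be a field of a record $I$. Its type $Q$ depends on the parameters $\mathbf x$ and on the record $z$. The rule is

$$\frac{\Gamma\vdash e\triangleright_I I^i\,\mathbf a}{\Gamma\vdash e.q\triangleright Q^i[\mathbf a/\mathbf x,e/z]}\,\text{Proj}.$$

The undirected rules are again obtained by writing "$:$" everywhere, except that premise 1 of Match becomes $\Gamma\vdash e:I^i\,\mathbf p\,\mathbf b$. These are the rules of PCUIC [2] with their extra well-formedness premises deleted.

We need only two facts about the environment. Both hold whenever it is well-formed (Section 3.4).

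- **(E1)** The sorts into which $I$ may be eliminated form a downward closed set.
- **(E2)** Variance annotations of records are correct. That is, if $I$ has $n$ parameters and $j\le_{I,n}i$, then $Q^j\preceq Q^i$ for each field type $Q$.

**Theorem 7 (Completeness for PCUIC).** In an environment satisfying (E1) and (E2), and so in any well-formed one, if $\Gamma\vdash t:T$ then $\Gamma\vdash t\triangleright T'$ for some $T'\preceq T$.

*Proof.* We continue the induction of Theorem 5, using Proposition 6.

- *Global references, fixpoints, cofixpoints.* The induction hypotheses supply the premises, and the same type is inferred.
- *Let.* The body infers some $T'\preceq T$ in the extended context. Conclude by Def.
- *Match.* Inversion gives $\Gamma\vdash e\triangleright_I I^j\,\mathbf a\,\mathbf b'$ with $j\le_{I,n}i$, $\mathbf a\equiv\mathbf p$ and $\mathbf b'\equiv\mathbf b$. Then $I^j\,\mathbf a\,\mathbf b'\preceq I^i\,\mathbf p\,\mathbf b'$ by Spine, which gives premise 1. In premises 2–4, the contexts and the types checked against depend only on $\Gamma$ and the subject, so the induction hypotheses apply as they stand. The sort inferred for $P$ may be smaller than $s$, which (E1) allows. The inferred type $P[\mathbf b'/\mathbf y,e/z]$ is convertible to $P[\mathbf b/\mathbf y,e/z]$ by Lemma 2.
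- *Proj.* Inversion gives $\Gamma\vdash e\triangleright_I I^j\,\mathbf a'$ with $j\le_{I,n}i$ and $\mathbf a'\equiv\mathbf a$. By (E2) and Lemma 2, $Q^j[\mathbf a'/\mathbf x,e/z]\preceq Q^i[\mathbf a/\mathbf x,e/z]$. ∎

### 3.4 Matching the specification

**Well-formed environments.** Condition (E1) holds because elimination is either unrestricted or restricted to an initial segment of the sorts.

For (E2), there is nothing to prove unless the declaration is cumulative. Such a declaration is accepted only if every constructor argument type $Y$ satisfies $Y^j\preceq Y^i$ whenever $j\le_{I,n}i$. In this check, the type being defined is represented by a variable $X$. By PCUIC's (non-nested) strict positivity, once lets are unfolded, $X$ can occur only fully applied, at the head of the final codomain of $Y$. Hence

$$Y^j[I^j/X]\preceq Y^i[I^j/X]\preceq Y^i[I^i/X].$$

The first step is by substitution, and the second is by Spine and the product rule. A mutual block is treated in the same way, with one variable for each type. Substituting projections of $z$ for the earlier fields gives (E2).

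**Universe instances.** We made it part of the syntax that instances satisfy their declared constraints, since PCUIC typing checks this and reduction preserves it. Nothing changes if cumulativity may pass through other instances. Section 3.2 does not use the convention, and the instance $j$ in case Proj comes from reducing an inferred type, so it satisfies the constraints.

**Definitions in telescopes.** Section 3.3 follows the rules displayed in [1]. MetaCoq also allows definitions among the variables bound by a predicate or a branch. Write $t^\circ$ for such a subterm with those definitions substituted. Contraction then uses $t_k^\circ$, rule Match returns an instance of $P^\circ$, and Def has an analogue for predicates and branches.

To cover this, give $\approx$ a second congruence rule for matches, which compares $P^\circ$ and $t_k^\circ$ in place of $P$ and $t_k$. This rule is stable under substitution. It is valid for $\preceq$, because $t\equiv t^\circ$ under the definitions. By $(\dagger)$, it makes the analogue of Def admissible. In the simulation, both rules for matches give related terms $t_k^\circ$: the new one directly, and the old one by Lemma 1(c), since the parameters are related. All the proofs therefore go through.

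**Directed cumulativity.** Our cumulativity links terms by reductions, expansions and comparison of universes, as in the text of [1] and in [3, §2.2.1]. MetaCoq also uses a directed presentation, which reduces both sides and compares the results syntactically. The two are equivalent by confluence [3, §3.2.3]. That equivalence is needed to restate Theorem 7 with the directed presentation, or to verify a conversion checker. We do not use it.

## 4 Beyond completeness

The restriction to weak-head reduction gives principal types with no further lemma on conversion.

**Corollary 8 (Principal types).** Consider the systems of Sections 2.2 and 3.3, without well-formedness premises, and assume (E1) and (E2). Then $\Gamma\vdash t:T$ holds if and only if $\Gamma\vdash t\triangleleft T$. A typable term infers exactly one type, and it is a least type for that term.

*Proof.* A bidirectional derivation erases to an undirected one, with Check, Head and the comparison in Match becoming uses of Cumul. The converse is completeness. The inferred type is unique because the rules are syntax-directed and $\Downarrow$ is deterministic. By completeness, it lies below every type of the term. ∎

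The correctness theorem of [1] states that, in a well-formed environment and context, $\Gamma\vdash t\triangleright T$ implies $\Gamma\vdash t:T$ with all well-formedness premises. Combined with Theorem 7, it shows that the type inferred by weak-head reduction is principal in that system too. Correctness does rely on validity and subject reduction, and we claim no simplification of it.

## 5 Related work

### 5.1 Completeness

The bidirectional rules, constrained inference and the theorem itself are due to Lennon-Bertrand [1]. Our final induction on typing is his, and Pollack's [4] before him. What changes is the material beneath it. For CC$_\omega$ alone, the saving over Takahashi's confluence proof [5] is modest. For PCUIC, we no longer need complete developments, reduction of contexts, or a separate commutation of reduction with universe comparison [2, 3]. The weak-head statement also comes directly, whereas confluence would have to be supplemented with standardisation.

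Felicissimo [11] proves the equivalence of declarative and bidirectional typing for a general class of theories, with confluence among the hypotheses. Jiang and Hu [12] obtain completeness and principal types for contravariant universe subtyping through normalisation by evaluation.

### 5.2 Inversion

Carneiro et al. [13] prove inversion with neither confluence nor normalisation, using a domain model and a logical relation. Felicissimo, Lennon-Bertrand and Leray [14] isolate a property like Corollary 4, which they call completeness of weak-head reduction. They derive it from assumed injectivity and disjointness of type formers. Both works handle typed conversion with $\eta$, which our argument does not.

### 5.3 Simulation

The technique behind Lemma 3 comes from operational semantics. Parallel comparison is a two-sided variant of the parallel reduction of Tait and Martin-Löf [5]. Showing that a substitutive, compatible relation is a simulation, by induction on evaluation, is the pattern of Howe's method [6].

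Inductive relations of a similar kind drive the standardisation proofs of Kashima [7] and Crary [8]. Vazou and Greenberg [9] show that parallel reduction is both a forward and a backward simulation for a call-by-value language. Our contribution is to put reduction, expansion and universe comparison into one such relation, and to show that its simulation property suffices for completeness in PCUIC.

## 6 Conclusion

Completeness of bidirectional typing for PCUIC follows from a substitution property, a decomposition of cumulativity into chains, and one simulation lemma, all about raw terms. The proof has not been mechanised. Doing so in MetaCoq would make completeness for declarative cumulativity independent of both the confluence proof and the typed metatheory.
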